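# The marriage problem: how far the stable states are from the global optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the marriage problem with $N$ men, $N$ women and independent uniform preferences, as $N\to\infty$. We first prove that every stable state of total rank $O(N^{3/2})$ is determined, up to $o(N)$ couples, by a local rule with a single parameter. The same holds for stable states of bounded energy per couple when partners may exchange bounded side payments. We then compare these stable states, without payments, with the global optimum. The fraction of shared couples and the fractions of winners and losers converge to constants, given by a pair of one-dimensional integral equations. Finally, if each player redraws his or her list with a fixed probability $\varepsilon$, the stable state of lowest total rank keeps a limiting fraction $(1-\sqrt\varepsilon)^2$ of its couples.

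## I. Introduction

In the Stable Marriage Problem [1], $N$ men and $N$ women each rank all the members of the other group. A matching is stable if no man and woman prefer each other to their partners. A matchmaker would instead choose the global optimum, the matching of lowest total rank. The two solutions describe the same society under individual and under central decisions.

We give each pair $(m,w)$ an energy $x_{mw}$ for the man and $y_{mw}$ for the woman, all independent and uniform on $[0,\sqrt N]$. Lower energies are preferred. The energy per couple of a matching $\Pi$ is

$$E(\Pi)=\frac1N\sum_{(m,w)\in\Pi}(x_{mw}+y_{mw}).\tag{1}$$

With high probability, that is, with probability tending to one, every rank divided by $\sqrt N$ is within $o(1)(1+x)$ of the corresponding energy $x$.

Each problem is well understood at the level of energies. The global optimum has $E\approx1.617$ and the best stable state has $E\approx2$ [2,3]. Pittel [4] proved two facts that we shall use. With high probability:

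- in every stable matching, the product of the total ranks of the two sexes is $(1+o(1))N^3$;
- some stable matching has total rank $(2+o(1))N^{3/2}$.

The individual energies in a stable state are asymptotically exponential [5]. For the optimum, the cavity method was made rigorous by Aldous, Wästlund and Salez [6–8]. Local descriptions of stable matchings are known when both partners assign the same energy to a couple [9,10], and when lists have bounded mean length [11]. Neither setting has the macroscopically different stable states of the classical problem.

Lage-Castellanos and Mulet [12] asked two questions that energies cannot answer. How similar is a stable state to the global optimum? How does it react to a perturbation? In their simulations, the optimum and the best stable state differ in 53% of the couples, independently of $N$. In passing to the optimum, 24% of the players gain and 29% lose. We know of no earlier theory for these numbers, nor of a proof that the limits exist.

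We do three things. First, we identify all stable states of bounded energy, up to $o(N)$ couples, in a family of markets that runs from the marriage problem to the assignment problem. Second, we compute the limits observed in [12]. Third, we obtain the response to redrawn preferences in closed form. States of unbounded energy, such as the man-optimal one, are not covered.

Section II states the structure theorem. Section III compares the stable states with the optimum, and Section IV treats perturbations. The longer proofs follow the conclusions, in three appendices.

## II. The market with dowries

Fix $T\in[0,\infty]$, and let a couple agree on a payment $t$ with $|t|\le T$. The man then bears the cost $u=x+t$ and the woman the cost $v=y-t$. The case $T=0$ is the marriage problem. The case $T=\infty$ is the assignment game, whose stable matchings are the global optima [13]. Intermediate models were introduced in [14,15].

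Suppose that the two ends of a pair $e$, with energies $(x,y)$, currently bear costs $u$ and $v$. The largest amount that both can gain by marrying is

$$\gamma_e(u,v)=\min\Big\{u-x+T,\ v-y+T,\ \tfrac12(u+v-x-y)\Big\}.$$

The pair *blocks* if $\gamma_e>0$. We call a matching *$(T,\eta)$-stable* if it has at least $(1-\eta)N$ couples and, for some payments, $\gamma_e\le\eta$ for every pair of married players. An exactly stable perfect matching is $(T,\eta)$-stable for every $\eta$.

Let $A(u,v)$ be the area of the set of $(x,y)\in(0,\infty)^2$ that block at costs $(u,v)$. It is symmetric and vanishes for $u\le -T$. For $u>-T$,

$$\partial_uA(u,v)=a(u,v):=\big(v+\min(u,T)\big)_+ .$$

The *cavity equations* ask for random variables $U,V$ in $(-T,\infty)$ such that

$$P(U>u)=e^{-g(u)},\quad P(V>v)=e^{-h(v)},\qquad g(u)=\mathbb E A(u,V),\quad h(v)=\mathbb EA(U,v),\tag{2}$$

with $g,h$ finite. For $T=0$ the solutions are exponential variables with means $\lambda$ and $1/\lambda$.

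For $T=\infty$ and $g=h$, (2) says that $U$ has the law of $\min_i(s_i-U_i)$. Here the $s_i$ form a Poisson process of intensity $s\,ds$ on $(0,\infty)$, and the $U_i$ are independent copies of $U$. This is the Mézard–Parisi equation in pseudo-dimension two. Salez [8] proved that it has exactly one solution, which we denote by $g_\infty$.

Around a random man, the pairs of bounded energy converge to the *Poisson tree*. In this tree the sexes alternate, and the energies of the edges from each vertex to its children form a unit Poisson process on $(0,\infty)^2$. On it we consider the recursion

$$U_{m\to w}=\min_{w'\ne w}\varphi_{mw'}(V_{w'\to m}),\qquad V_{w\to m}=\min_{m'\ne m}\psi_{m'w}(U_{m'\to w}),\tag{3}$$

where

$$\varphi_e(v)=x+\max(-T,y-v)\ \text{ if }v>y-T,\qquad \psi_e(u)=y+\max(-T,x-u)\ \text{ if }u>x-T,$$

and both are $+\infty$ otherwise. The three conditions $\gamma_e(u,v)>0$, $u>\varphi_e(v)$ and $v>\psi_e(u)$ are equivalent.

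**Lemma 1.** *Let $T\in[0,\infty]$ and fix a solution of (2). Then (3) has a solution with these laws in which each message is a measurable function of the subtree it comes from. If (3) is started at depth $k$ from fresh independent values with these laws, the result converges in probability to this message as $k\to\infty$. The edges with $\gamma_e(U_{m\to w},V_{w\to m})>0$ form a perfect matching.*

We call this the *local matching* of the solution, and write $\Pi^\infty$ for that of $g_\infty$.

To compare it with a finite matching, keep the pairs with $x,y\le r$ and look at the ball of radius $r$ around a uniformly chosen man, recording energies and couples. *Local convergence* is weak convergence of these laws for every $r$. We fix a metric for it.

**Theorem 1.** *Fix $0\le T<\infty$.*

*(a) For every $\lambda>0$, (2) has exactly one solution with $\mathbb EU+T=\lambda$. Let $\Pi^{T,\lambda}$ be its local matching.*

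*(b) For all $C,\varepsilon>0$ there is $\eta>0$ such that, with high probability, every $(T,\eta)$-stable matching with $E\le C$ is locally within $\varepsilon$ of $\Pi^{T,\lambda}$ for some $\lambda$.*

*(c) For all $\lambda,\eta,\varepsilon>0$, with high probability some $(T,\eta)$-stable matching is locally within $\varepsilon$ of $\Pi^{T,\lambda}$.*

Part (c) concerns approximate stability. For $0<T<\infty$ we do not prove that each $\lambda$ is attained by an exactly stable state.

A measurable function of the tree can be approximated by functions of a finite ball. Local convergence to $\Pi^{T,\lambda}$ therefore determines who marries whom, apart from $o(N)$ couples. It also follows that several matchings, each converging to a local matching, converge jointly.

The proof of (b), in Appendices B and C, has two steps. We first move the costs as far as possible in favour of the men. The expected number of such extreme states, with a given cost distribution, is exponentially small unless this distribution solves (2). For $T=0$ this count is a relative of the Knuth–Pittel integral [4]. For the assignment problem, Mordant [16] uses a related change of variables along a tree of tight edges.

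The second step passes from distributions to couples. We give each man the worse of his costs in two states with the same distribution, as in Conway's lattice operation [1]. The result is another extreme state, and its tail is at most twice as heavy. We show that this forces the two states to coincide.

We say that a sequence of ordinary stable matchings has *parameter* $\lambda\in(0,\infty)$ if the total rank of the men, divided by $N^{3/2}$, tends to $\lambda$ in probability. By Pittel's results, a stable matching of lowest total rank has parameter $1$.

**Proposition 1.** *Stable matchings with parameter $\lambda$ converge locally in probability to $\Pi^{0,\lambda}$. Perfect matchings of lowest total rank converge locally in probability to $\Pi^\infty$.*

The second statement is a version of Aldous's asymptotic essential uniqueness [6]. Appendix B proves it for the present model.

The energy of a local matching has a simple form. Seen from a typical edge, the two incoming messages are independent. Hence the number per man of edges of a given kind is an expected area. In particular, a couple has $x>s$ with probability $\mathbb EA(U-s,V)=\mathbb Eg(U-s)$. Integrating in $s$ gives

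$$E=\int g\,e^{-g}\,du+\int h\,e^{-h}\,dv.\tag{4}$$

For $T=0$ this is $\lambda+1/\lambda$. For each finite $T$ exactly one solution has $g=h$. Its energy is $2-2T^2+O(T^3)$ as $T\to0$, and it tends to the energy of $\Pi^\infty$ as $T\to\infty$ (Appendix A). Dowries thus connect the two classical values, and small ones help society only at second order.

## III. The stable states next to the global optimum

We now return to $T=0$. Put $\lambda_1=\lambda$ and $\lambda_2=1/\lambda$. Let $(K_1,K_2)$ be the smallest nonnegative solution of

$$K_i(r)=\int_r^\infty\exp\Big(-g_\infty(z)-\int_r^z\big[\lambda_j-K_j(-s)\big]ds\Big)dz,\qquad\{i,j\}=\{1,2\}.\tag{5}$$

It is the increasing limit of the iterates started from zero. The proof below shows that each $K_i$ decreases from $\lambda_i$ to $0$. Define

$$Q=\int K_2(-r)\,|dK_1(r)|,\qquad W_i=\int g_\infty'(r)\,|dK_i(r)|.\tag{6}$$

**Theorem 2.** *Compare a stable matching with parameter $\lambda\in(0,\infty)$ and a perfect matching of lowest total rank, for the same preferences. The following limits hold in probability.*

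*(a) The fraction of common couples tends to $Q$, and $0<Q<1$.*

*(b) The fraction of men who strictly prefer the optimum tends to $W_1-Q$. The fraction who strictly prefer the stable state tends to $1-W_1$. For women, replace $W_1$ by $W_2$.*

*(c) Counting both sexes, the limiting fraction who prefer the stable state is strictly larger than the fraction who prefer the optimum.*

*Proof.* By Proposition 1 we may compute with $\Pi^{0,\lambda}$ and $\Pi^\infty$ on the same tree. Let $(X_1,Z_1)$ be the messages of a man in these two problems, and $(X_2,Z_2)$ those of a woman. Each $X_i$ is exponential with mean $\lambda_i$, and $P(Z_i>z)=e^{-g_\infty(z)}$. Set

$$K_i(r)=\mathbb E\min\{X_i,(Z_i-r)_+\}=\int_0^\infty P(X_i>s,\ Z_i>s+r)\,ds.\tag{7}$$

The event $\{X_1>s,\ Z_1>z\}$ says that no child edge lies in the rectangle $\{x\le s,\ y<X_2\}$ or in the triangle $\{x+y\le z+Z_2\}$ determined by its own child's messages. The expected areas of these sets are $\lambda_2s$ and $g_\infty(z)$. The expected area of their intersection is $\int_0^sK_2(x-z)\,dx$. Thus

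$$P(X_1>s,\ Z_1>z)=\exp\Big(-\lambda_2s-g_\infty(z)+\int_0^sK_2(x-z)\,dx\Big).\tag{8}$$

Substituting (8) in (7) gives (5).

To identify the solution, start both recursions at depth $k$, with $X$ and $Z$ independent. This coupling is (8) with $K=0$, and each further level performs one iteration of (5). By Lemma 1 the values at the root converge in probability to the true messages. Their $X$-marginal is fixed, so the expectations (7) converge too. Hence (7) is the smallest solution.

Now let $(X_1,Z_1)$ and $(X_2,Z_2)$ be the independent messages entering an edge. The edge belongs to the stable state when $x<X_1$ and $y<X_2$. It belongs to the optimum when $(Z_1-x)+(Z_2-y)>0$.

By (7), Lebesgue measure on $0<x<X_1$, mapped to $r=Z_1-x$ and averaged, is $|dK_1(r)|$. The expected area satisfying all three conditions is therefore $Q$. It is positive, since $X_1,X_2>0$ and $P(Z_1+Z_2>0)>0$.

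If the edge is not in the stable state, the man's energy there is $X_1$. So he weakly prefers his optimal partner exactly when $x<X_1$ on his optimal edge. Since $\mathbb E(r+Z_2)_+=g_\infty'(r)$, this has probability $W_1$. This proves (b).

The excess in (c), divided by $2N$, tends to

$$1-W_1-W_2+Q=\mathbb E\,\mathrm{Area}\{x>X_1,\ y>X_2,\ x+y<Z_1+Z_2\}.$$

Each $Z_i$ is unbounded below, so $K_i<\lambda_i$ everywhere. By (8), $P(X_i\le1<Z_i)>0$. The expected area is therefore positive. This proves (c), and also $Q<1$. ∎

For the best stable state, $K_1=K_2=K$, and (5) gives

$$K'(r)=K(r)\big[1-K(-r)\big]-e^{-g_\infty(r)}.$$

The distance measured in [12] is then $P(R+R'\le0)$, where $R,R'$ are independent with tail $K$. A coarse numerical integration, which is not part of the proof, gives the following comparison.

| | Equations (5)–(6) | Simulations [12] |
|---|---|---|
| Different couples | ≈ 0.54 | 0.53 |
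| Better off in the optimum | ≈ 0.25 | 0.24 |
| Worse off in the optimum | ≈ 0.29 | 0.29 |

## IV. Response of the stable states to a perturbation

Fix $\varepsilon\in[0,1]$. Let each of the $2N$ players, independently with probability $\varepsilon$, redraw all of his or her energies. In the model where partners share one energy and pairs are resampled, the fraction of couples that change is $O(1/\log(1/\varepsilon))$ [10]. In the classical model the response can be found exactly.

**Theorem 3.** *Take a stable matching with parameter $\lambda$ for the old lists and one with parameter $\lambda'$ for the new lists, where $\lambda,\lambda'\in(0,\infty)$. The fraction of common couples tends in probability to*

$$\Big(c-\sqrt{c^2-1+\varepsilon}\Big)^2,\qquad c=\frac{\lambda+\lambda'}{2\sqrt{\lambda\lambda'}}.\tag{9}$$

*In particular, the stable matchings of lowest total rank share a fraction $(1-\sqrt\varepsilon)^2$ of their couples.*

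*Proof.* The two instances converge jointly to a tree in which each vertex has redrawn with probability $\varepsilon$. An edge between two unchanged vertices belongs to both instances. Any other edge belongs to only one, because only $O(\sqrt N)$ such pairs have bounded energies in both. At each vertex, the child edges of these three kinds form independent Poisson processes. By Proposition 1, each matching converges to the local matching of its own instance.

Let $X,X'$ be the old and new messages of an unchanged man, and $Y,Y'$ those of an unchanged woman. Put

$$\alpha=(1-\varepsilon)\,\mathbb E\min(X,X'),\qquad\beta=(1-\varepsilon)\,\mathbb E\min(Y,Y').$$

A common edge lies in both matchings when $x<\min(X,X')$ and $y<\min(Y,Y')$. So the overlap is $\alpha\beta$.

The child edges that are available to an unchanged man in at least one instance have, in the variable $x$, the intensity

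$$(1-\varepsilon)\,\mathbb E\max(Y,Y')+\varepsilon\Big(\frac1\lambda+\frac1{\lambda'}\Big)=\frac1\lambda+\frac1{\lambda'}-\beta .$$

Hence $\min(X,X')$ is exponential with this rate. Together with the same statement for women, this gives

$$\alpha\Big(\frac1\lambda+\frac1{\lambda'}\Big)=1-\varepsilon+\alpha\beta=\beta(\lambda+\lambda').$$

Multiplying the outer expressions shows that $\rho=\sqrt{\alpha\beta}$ satisfies $2c\rho=1-\varepsilon+\rho^2$. The larger root exceeds $1$ unless the roots coincide. Since $\rho\le1$, we obtain (9). ∎

A small perturbation directly touches about $2\varepsilon N$ couples of the best stable state, but dissolves about $2\sqrt\varepsilon\,N$. For $\varepsilon=0$, formula (9) describes the stable states of a single instance: those with parameters $\lambda\le\lambda'$ share a fraction $\lambda/\lambda'$ of their couples.

## V. Conclusions

At bounded energy, a stable state of the random marriage problem is fixed by one number, up to $o(N)$ couples. This remains true with bounded side payments. It reduces the comparison of two states to a calculation on a tree, from which we obtained the distance to the global optimum, the fractions of winners and losers, and the square-root response to changes of preference.

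We have not treated the statistics of the blocking pairs of the optimum that are also reported in [12]. The existence of exactly stable states with each parameter, for $0<T<\infty$, is also left open.

## Appendix A: The local matchings

**Proof of Lemma 1.** Suppose that the children of a man send independent copies of $V$. The values $\varphi_e(V)$ then form a Poisson process with mean $g(u)$ below $u$, so their minimum has the law of $U$. The same holds for women. Kolmogorov's theorem thus gives messages directed towards the root that satisfy (3).

To show that they are functions of the energies, we use the two-copy method of [17]. Take two systems of messages, conditionally independent given the energies. Write $(U,U')$ and $(V,V')$ for the resulting pairs, and put

$$d(u)=\mathbb E\big[A(u,V\vee V')-A(u,V)\big].$$

As $\varphi_e$ is nonincreasing, $P(U\wedge U'>u)=e^{-g(u)-d(u)}$. Therefore

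$$\tfrac12\mathbb E|g(U)-g(U')|=\int g'e^{-g}(1-e^{-d})\,du=\mathbb E\big[1-e^{-d(U)}\big]\le\mathbb E\,d(U)=\tfrac12\mathbb E|h(V)-h(V')|.$$

These quantities are finite, because $g(U)$ and $h(V)$ are standard exponentials. Exchanging the sexes gives the reverse inequality, so $d(U)=0$ almost surely and both sides vanish. Since $g$ and $h$ are strictly increasing on $(-T,\infty)$, the copies agree.

The messages are thus measurable functions of their subtrees, and we apply these functions to every directed edge. The value computed from fresh data at depth $k$ is a conditionally independent copy of the true message, given the first $k$ levels. Martingale convergence gives the stated limit.

Finally, $U_{m\to w}>\varphi_e(V_{w\to m})$ says that $e$ is the unique minimizer of $\varphi$ among all edges at $m$. Equivalently, it is the unique minimizer of $\psi$ at $w$. So these edges form a perfect matching. ∎

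For a couple $e=(m,w)$ of a local matching, define the *local costs*

$$v_w=V_{w\to m},\qquad u_m=\varphi_e(v_w).$$

On any edge $(m,w)$ outside the matching we have $U_{m\to w}=u_m$. Hence $v_w$ is the minimum of $\psi_e(u_m)$ over the non-matching edges $e=(m,w)$ at $w$. It is attained at a unique edge, the *second edge* of $w$. Also, a message is independent of the energies of the edge it enters. So, almost surely,

$$u_m\ne x_{mw}-T\quad\text{on every non-matching edge.}\tag{A1}$$

**Lemma 2.** *Let $\Pi'$ be a local matching, with $T\in[0,\infty]$. Almost surely, $\Pi'$ is the only perfect matching made of edges of $\Pi'$ and second edges.*

*Proof.* Let $\sigma(m)$ be the man on the second edge of the wife of $m$. Let $\mathcal C$ be the set of men with an infinite chain of successive $\sigma$-preimages. If $\Pi$ is a matching of the stated kind, then $\sigma=\Pi\circ\Pi'$ permutes the men on whom $\Pi$ and $\Pi'$ differ. These men lie in $\mathcal C$, so it suffices to show that $\mathcal C$ is empty.

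Let $n(m)$ count the preimages of $m$ in $\mathcal C$. Then $m\in\mathcal C$ exactly when $n(m)\ge1$. Mass transport gives $\mathbb En=P(m\in\mathcal C)=P(n\ge1)$, so $n\le1$.

Now condition on the matching edge of the root $m$ and on its subtree. This fixes $u_m$. The other edges at $m$, with their subtrees, form a Poisson process. Whether one of them contributes to $n(m)$ depends only on that edge, its subtree and the message $u_m$ sent into it. So $n(m)$ is conditionally Poisson. A Poisson variable bounded by one is zero. ∎

**Existence in Theorem 1(a).** The case $T=0$ is explicit. For $0<T<\infty$ and $\kappa\ge0$, solve on $[-T,T]$

$$g''=e^{-k},\quad k''=e^{-g},\qquad (g,g',k,k')(-T)=(0,\ e^{-\kappa}/\lambda,\ \kappa,\ -\lambda).$$

Here $g$ increases and $0<k''\le1$, so the solution exists on the whole interval. It has the first integral

$$g'k'+e^{-g}+e^{-k}=1.\tag{A2}$$

Thus $k'<0$ at every zero of $k$, and $\kappa=0$ gives $k(T)<0$. Any $\kappa>2\lambda T$ gives $k(T)>0$. Choose $\kappa$ with $k(T)=0$, put $h(v)=k(-v)$, and extend $g$ and $h$ linearly beyond $T$.

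The initial data give $g'(-T)=\int_T^\infty e^{-h}$, and (A2) at $T$ gives $h'(-T)=\int_T^\infty e^{-g}$. Integrating the differential equations,

$$g'(u)=\int_{-\min(u,T)}^\infty e^{-h},\qquad h'(v)=\int_{-\min(v,T)}^\infty e^{-g}.$$

Since $g(-T)=h(-T)=0$, these are the equations (2). Finally, $\mathbb EU+T=h'(T)=\lambda$. ∎

**The symmetric solution.** Appendix B shows that the solutions are stochastically ordered. Exchanging the sexes is therefore a decreasing involution of $\lambda\in(0,\infty)$. It has exactly one fixed point, and there $g=h$.

For small $T$, the identity $\mathbb EA(U,V)=1$ gives $1\le\lambda^2\le1+2T^2$. Integrating the equation for $g'$ gives $g(u)=\lambda(u+T)-2T^2$, with error $O(T^3)$ for $u\ge T$ and $O(T^2)$ on $[-T,T]$. Then $\lambda=\int e^{-g}$ yields $\lambda=1+T^2+O(T^3)$, and (4) equals $2-2T^2+O(T^3)$.

For large $T$, (A2) at zero gives $P(U>0)\ge1/2$. Hence, for $u\ge0$,

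$$g(u)\ge\tfrac12A(u,0)\ge\tfrac14u\min(u,T),\qquad g(-u)\le\tfrac12\mathbb E(U-u)_+^2 .$$

Both tails of $U$ thus decay exponentially, uniformly in $T\ge1$. Every limit as $T\to\infty$ solves the Mézard–Parisi equation and so equals $g_\infty$. The energy (4) converges by domination.

## Appendix B: Identification of the stable states

### The limit market

We take the limit $N\to\infty$ once and for all, so that approximate relations become exact. For fixed $T$, each of the following countably many properties holds with high probability.

1. To any prescribed accuracy, the neighbourhood statistics and edge densities are those of the Poisson tree, and the rescaled ranks approximate the energies.

2. Fix a finite set of rationals. Whenever $u,v$ take values in this set or at $-\infty$, and no pair blocks,
$$N^{-2}\sum_{m,w}A(u_m,v_w)\le \mathrm{Ent}(u)+\mathrm{Ent}(v)+1.\tag{B1}$$
Here Ent is the entropy of the empirical distribution.

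3. The conclusion of Lemma 7 below holds, for given rational parameters.

Property 2 is a union bound. There are polynomially many pairs of empirical distributions, and each is realized by at most $e^{N(\mathrm{Ent}(u)+\mathrm{Ent}(v))}$ cost vectors. Each vector has no blocking pair with probability at most $\exp(-N^{-1}\sum A(u_m,v_w))$.

If one of our asymptotic statements failed, we could choose a sequence of counterexamples in which each listed property eventually holds. The *limit market* is the ultraproduct of such a sequence, with Loeb measure [18]. Limits in $N$ are taken along the ultrafilter.

The men and the women of the limit market form two probability spaces. Its edges are limits of pairs of bounded energy. Every measurable set or function agrees almost everywhere with a limit of sets or functions on the finite instances, called its *lifts*. Measurable matchings preserve measure. By property 1, the edges at a null set of vertices form a null set, and the component of a random vertex is the Poisson tree. In particular, the local matchings are defined on the limit market. We ignore null sets from now on.

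An *equilibrium* $(\Pi,u,v)$ is a measurable perfect matching with finite measurable costs, such that $\gamma_e\le0$ on all edges and $\gamma_e=0$ on $\Pi$. For $T<\infty$ this allows $u+v>x+y$ in a couple whose payment is at its bound. The equilibrium is *tight* if, for each couple $(m,w)$ with energies $(x,y)$,

$$u_m=x+\max(-T,y-v_w),\qquad v_w=\inf_{m'\ne m}\psi_{m'w}(u_{m'}).\tag{B2}$$

A local matching with its local costs is a tight equilibrium.

**Lemma 3.** *Let $T\in[0,\infty]$, and let $u,v$ be measurable with values in $[-\infty,\infty]$. Suppose that each exceeds $-T$ on a set of positive measure, and that no edge blocks at any finite costs not exceeding $(u,v)$. Then $\mathbb Eu_+$ and $\mathbb Ev_+$ are finite.*

*Proof.* Choose a rational $c>-T$ with $p=P(v>c)>0$. Let $\bar v=c$ on $\{v>c\}$. For an integer $R$, let $\bar u=\min(\lfloor u\rfloor-1,R)$ on $\{u\ge1\}$. Elsewhere let both be $-\infty$.

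Their lifts have $o(N)$ blocking pairs, which we remove by giving the endpoints the value $-\infty$. Then (B1), with the entropy bound for a nonnegative integer variable of given mean, yields

$$p\,\mathbb EA(\bar u,c)\le \text{const}+\log(1+\mathbb E\bar u_+).$$

As $A(\cdot,c)$ grows at least linearly, $\mathbb E\bar u_+$ is bounded uniformly in $R$. The argument for $v$ is the same. ∎

**Lemma 4.** *For $T<\infty$, the matching of any equilibrium admits tight costs.*

*Proof.* The costs that support $\Pi$ are closed under passing to $(u\wedge u',v\vee v')$. Indeed, on a couple this is one of the two original cost pairs, and on any edge it is dominated by one of them.

So there is a monotone sequence of supporting costs that approaches the supremum of $\mathbb E\arctan v-\mathbb E\arctan u$. In its limit, $u\ge x-T$ on couples and no edge blocks. By Lemma 3, $v$ is finite, so the supremum is attained at some $(u,v)$.

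Define $v^*$ from $u$ by the second formula of (B2), and then $u^*$ from $v^*$ by the first. We have $v^*\ge v$ and $u^*\le u$, and no edge blocks. Again $v^*$ is finite, and $(u^*,v^*)$ supports $\Pi$. By maximality it equals $(u,v)$. ∎

**Lemma 5.** *For $T<\infty$, the law of $u$ in any tight equilibrium is the law of $U$ in a solution of (2).*

This is proved in Appendix C.

**Lemma 6.** *Let $T<\infty$, let $(\Pi,u,v)$ be tight, and let $(\Pi',u',v')$ be local. Then some tight equilibrium has costs $(u\vee u',v\wedge v')$.*

*Proof.* Let $B=\{w:v_w<v'_w\}$. We make two observations.

First, if $u_m>u'_m$, then $w=\Pi'(m)$ lies in $B$. Indeed, $u_m>\varphi_{mw}(v'_w)$, so this edge would block at costs $(u_m,v'_w)$. It does not block at $(u_m,v_w)$.

Second, let $w\in B$ and $e=(m,w)\in\Pi$. If $e\in\Pi'$, then $u_m\ge u'_m$ by (B2). If $e\notin\Pi'$, then $u_m>u'_m$. For otherwise $u'_m\ge u_m\ge x-T$, and (A1) gives $u'_m>x-T$. Also $v'_w>y-T$ and $u'_m+v'_w>x+y$, so $e$ would block the local equilibrium.

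It follows that $\Pi'(\Pi(B))\subset B$. Matchings preserve measure, so $\Pi(B)=\Pi'(B)$. On this set of men $u\ge u'$, and off it $u\le u'$.

Now use $\Pi$ for the women in $B$ and $\Pi'$ for the others. Each couple keeps its costs, and these are $(u\vee u',v\wedge v')$. On any edge this cost pair is dominated by one of the two old pairs, so no edge blocks. This gives the inequality $\le$ in the second formula of (B2). The opposite inequality holds because $\psi$ is nonincreasing and both old equilibria are tight. ∎

### Proof of Theorem 1

Let $(\Pi,u,v)$ be tight, and call solution 1 the solution of (2) given by Lemma 5. Let $(\Pi',u',v')$ be the local equilibrium of any solution 2. By Lemmas 6 and 5, $u\vee u'$ corresponds to a solution 3. With $G_i=e^{-g_i}$,

$$\max(G_1,G_2)\le G_3\le G_1+G_2 .$$

Beyond $T$, the function $g_i$ is linear with slope $\mathbb EV_i+T$. Hence $\mathbb EV_3=\mathbb EV_j$ for an index $j\in\{1,2\}$ with the smaller slope.

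Since $G_3\ge G_j$, (2) gives $h_3\ge h_j$. So $V_3$ is stochastically below $V_j$ and has the same mean. Their laws coincide, and by (2), $G_3=G_j$. In particular, one of $G_1,G_2$ dominates the other.

Taking both equilibria to be local, we find that all solutions are stochastically ordered. Each is therefore determined by $\mathbb EU$. This completes (a).

Next take solution 2 equal to solution 1. Then $u$, $u'$ and $u\vee u'$ have the same law, so $u=u'$.

Let $e=(m,w)$ be an edge of $\Pi\setminus\Pi'$. By (A1), $u_m>x-T$, so $\gamma_e=0$ means $v_w=\psi_e(u_m)$. If $e$ were not the second edge of $w$ for $\Pi'$, that second edge would lie outside $\Pi$ and have a smaller value of $\psi$. This contradicts (B2). Hence $\Pi=\Pi'$ by Lemma 2. With Lemma 4, we have proved:

> *For $T<\infty$, the matching of every equilibrium of the limit market is $\Pi^{T,\lambda}$ for some $\lambda$.*

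If (b) failed, we could build a limit market from $(T,\eta)$-stable matchings with $\eta\to0$ and $E\le C$, all at distance at least $\varepsilon$ from every $\Pi^{T,\lambda}$. The energy bound makes the limiting costs finite, so these matchings converge to an equilibrium. This contradicts the statement just proved.

For (c), take $\Pi^{T,\lambda}$ in a limit market of supposed counterexamples, with payments $t=u_m-x\in[-T,T]$. Since $y-t\le v_w$, no edge blocks. Keep the couples with $x,y\le R$ and lift them. Pairs with $\gamma_e>\eta$ have bounded energies and number $o(N)$, and we delete the couples they touch. For large $R$ this gives the required matchings, a contradiction. ∎

### Proof of Proposition 1

For stable matchings with parameter $\lambda$, Pittel's product law gives the women the total rank $(1/\lambda+o(1))N^{3/2}$. In a limit market these matchings give an equilibrium, hence some $\Pi^{0,\lambda'}$. Fatou's lemma, applied to each sex, gives $\lambda'\le\lambda$ and $1/\lambda'\le1/\lambda$. So $\lambda'=\lambda$.

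For the optimum $\Pi$, take optimal dual variables $u,v$ for the rank sums divided by $\sqrt N$. Shift them so that $u$ has median zero. As $u+v\ge0$ on couples, at least half the women have $v\ge0$. Lemma 3 with $T=\infty$ shows that the limits have integrable positive parts. The inequality $u+v\ge0$ on couples then makes them integrable. They form an equilibrium for $T=\infty$.

The local costs $u',v'$ of $\Pi^\infty$ are integrable for the same reason. In the limit market,

$$E(\Pi)=\mathbb Eu+\mathbb Ev\le E(\Pi^\infty)=\mathbb Eu'+\mathbb Ev'\le E(\Pi).$$

So $x+y=u'_m+v'_w$ on every edge of $\Pi$. Such an edge belongs to $\Pi^\infty$ or is a second edge. Lemma 2 gives $\Pi=\Pi^\infty$. ∎

## Appendix C: Counting the tight states

Fix $T<\infty$, constants $C_0$ and $R$, and a small $\delta>0$. We use the grid $\{-T+j\delta:j=0,1,\dots\}$. In a finite instance, a *scheme* consists of the following data:

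- disjoint *active* couples $(m_i,w_i)$, $i\le k$, with $k\ge(1-\delta)N$;
- some further men, the *anchors*, with costs $p_m$ on the grid such that $\sum(p_m+T)\le\delta^2N$;
- for each $i$, an active man or anchor $\sigma_i\ne m_i$, such that following the arrows $m_i\to\sigma_i$ always leads to an anchor.

Let $(x_i,y_i)$ be the energies of $(m_i,w_i)$, and $(x_i',y_i')$ those of $(\sigma_i,w_i)$. Starting from the anchors, define the remaining costs by

$$q_i=y_i'+\max(-T,x_i'-p_{\sigma_i}),\qquad p_{m_i}=x_i+\max(-T,y_i-q_i).\tag{C1}$$

The scheme is *valid* if:

- all costs are at most $R$, and $\sum(p_m+T)+\sum(q_i+T)\le C_0N$;
- $y_i\le q_i+T+\delta$ and $x_i'\le p_{\sigma_i}+T+\delta$ for all $i$;
- $\gamma_{mw_i}(p_m,q_i)\le\delta$ for every man $m$ of the scheme and every $i$.

Let $\bar p_m$ be the least grid point that is at least $p_m+\delta$. Let $\mu$ put mass $1/N$ at $\bar p_m$ for each man of the scheme. Define

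$$h_\mu(v)=\int A(u,v)\,\mu(du),\qquad g_\mu(u)=\int A(u,v)\,h_\mu'(v)e^{-h_\mu(v)}\,dv .$$

The count rests on the identity

$$\int g_\mu\,d\mu=\int h_\mu h_\mu'e^{-h_\mu}\,dv=1.\tag{C2}$$

**Lemma 7.** *For $\delta<\delta_0(C_0)$ and any $R$, with high probability every valid scheme satisfies*

$$\sup_t\Big|\frac1k\#\{i:p_{m_i}>t\}-e^{-g_\mu(t)}\Big|\le\delta^{1/4}.\tag{C3}$$

*Proof.* We bound the expected number of valid schemes that violate (C3). The constants in $O(\cdot)$ depend only on $C_0$. There are polynomially many choices of $k$ and $\mu$, so we fix them. For now we also fix the couples, the anchors with their costs, and the arrows.

The $2k$ pairs in (C1) are distinct, and the energies of each have density $1/N$. Change variables from $(x_i,y_i')$ to $(p_{m_i},q_i)$. As the arrows have no cycles, this map is triangular with Jacobian one.

Given the costs, the variable $y_i\ge0$ is at most $q_i+T+\delta$. It is also at most $p_{m_i}+q_i$, because $x_i\ge0$. So it ranges over a length at most $a(p_{m_i},q_i+\delta)$. In the same way, $x_i'$ ranges over a length at most $a(q_i+\delta,\bar p_{\sigma_i})$.

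The other pairs are independent of these. For large $N$, they satisfy the last validity condition with probability at most

$$\exp\Big(-\frac1N\sum_{m,i}A(p_m-\delta,q_i-\delta)+o(N)\Big)\le\exp\Big(-\sum_ih_\mu(q_i+\delta)+O(\delta N)\Big).$$

Here we used $a(u,v)\le(v+T)_+$ and the bound $C_0N$ on the total cost.

Now sum over the arrows, dropping the condition that they have no cycles. This gives a factor at most $Nh_\mu'(q_i+\delta)$ for each $i$. Integration over $q_i$ then gives at most

$$\int a(p_{m_i},v)\,h_\mu'(v)e^{-h_\mu(v)}\,dv=g_\mu'(p_{m_i}).$$

Let $\mathcal B$ be the set of vectors $(p_{m_i})$ that are compatible with $\mu$ and violate (C3). For fixed couples and anchors, the expected number is at most

$$e^{O(\delta N)}N^{-k}\int_{\mathcal B}\prod_ig_\mu'(p_{m_i})\,dp .$$

The anchors and their costs can be chosen in $e^{O(\delta N)}$ ways, since there are at most $\delta N$ candidates and their grid indices sum to at most $\delta N$. The couples can be chosen in

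$$\binom Nk^2k!\le N^ke^{-N}e^{O(\delta\log(1/\delta))N}$$

ways. Since $g_\mu$ increases, (C2) gives $e^{-N}\le\prod_ie^{-g_\mu(p_{m_i})}$. The total is therefore at most $e^{O(\delta\log(1/\delta))N}$ times the probability that $k$ independent samples from the density $g_\mu'e^{-g_\mu}$ violate (C3).

By the Dvoretzky–Kiefer–Wolfowitz inequality [19], this probability is at most $2e^{-2k\sqrt\delta}$. For small $\delta$ the product is exponentially small. ∎

**Proof of Lemma 5.** Let $(\Pi,u,v)$ be tight. Its costs are integrable by Lemma 3. Fix an integer $C_0>\mathbb E(u+T)+\mathbb E(v+T)+3$ and a small rational $\delta$. We approximate the equilibrium by valid schemes.

Let $L$ be a large integer. For each woman, choose measurably an edge that attains the infimum in (B2) up to $\delta/(8L)$. Let $f(m)$ be the man on the edge chosen by the wife of $m$. The components are trees, so the iterates of $f$ are distinct.

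Select men in the finite instances independently with probability $L^{-1/2}$. Some outcome gives a set $S$ such that both $S$, and the set of men whose first $L$ iterates avoid $S$, have measure at most $3L^{-1/2}$.

Declare a man $m$, with his wife, active if:

- $m\notin S$, and one of his first $L$ iterates lies in $S$;
- the costs $u_m$, $v_{\Pi(m)}$ and $u_{f(m)}$ are at most $R-1$.

Every other man with $u_m\le R-1$ becomes an anchor, with $u_m$ rounded to the nearest grid point. The arrows are given by $f$.

Taking $L$ and then $R$ large makes the set of inactive men as small as we wish. Since $u$ is integrable, the bounds on the number of active couples and on the anchor costs hold with room to spare.

Every active man reaches an anchor within $L$ steps, and the maps in (C1) are 1-Lipschitz in the costs. So the costs of the scheme differ from $(u,v)$ by at most $\delta/2+\delta/8$. All the validity conditions follow, again with room to spare.

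These conditions involve only edges of bounded energy. In the lifts, the relations we have used hold up to $o(1)$, with $o(N)$ exceptions. Discard the men involved in an exception and the husbands of the women involved. Turn into anchors the $o(N)$ men whose arrows point to a discarded man. This gives valid schemes, to which (C3) applies.

Let $N\to\infty$ and then $\delta\to0$. The measure $\mu$ is obtained from the law of $u$ by removing mass at most $\delta$ and moving the rest by at most $3\delta$. By dominated convergence,

$$h_\mu(s)\to h(s):=\mathbb EA(u,s).$$

Beyond $T$, the slope of $h_\mu$ tends to $\mathbb E(u+T)>0$. A second use of dominated convergence gives

$$g_\mu(t)=\int_{-T}^\infty a(s,t)\,e^{-h_\mu(s)}\,ds\ \longrightarrow\ g(t):=\mathbb EA(t,V),$$

where $V$ has tail $e^{-h}$. By (C3), $P(u>t)=e^{-g(t)}$. These are the equations (2). ∎
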